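\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\semi}[1]{\lvert#1\rvert}
\newcommand{\pair}[1]{\langle#1\rangle}
\newcommand{\cA}{\mathcal{A}}

\title{A short proof of parameter robust stability for a saddle point
system with a trace constraint coupling 2D and 1D domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two Poisson problems with homogeneous Dirichlet conditions, one on a
domain and one on a submanifold $\Gamma$ of codimension one, joined by a trace
constraint with a parameter $\epsilon>0$. For geometries in which the trace maps
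onto $H^{1/2}_{00}(\Gamma)$, Kuchta, Nordaas, Verschaeve, Mortensen and Mardal
proved that the condition number of the system in suitably weighted norms is
bounded uniformly in $\epsilon$. We prove their theorem, under the same
assumptions, by squaring the two differential equations and adding them. No saddle
point theory is needed. Their second stability theorem is obtained by substitution.
\end{abstract}

\noindent\textbf{Key words.} saddle point problem, trace constraint, operator
preconditioning

\noindent\textbf{AMS subject classification.} 65F08

\section{Introduction}\label{sec:intro}
Let $\Gamma$ be a submanifold of codimension one in a bounded domain $\Omega$, for
instance a curve crossing a planar region. The subject of this note is the system
\begin{subequations}\label{pde}
\begin{align}
-\Delta u+\epsilon\delta_\Gamma p&=f &&\text{in }\Omega,\label{pde1}\\
-\Delta v-p&=g &&\text{on }\Gamma,\label{pde2}\\
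\epsilon u-v&=h &&\text{on }\Gamma,\label{pde3}
\end{align}
\end{subequations}
with $u=0$ on $\partial\Omega$ and $v=0$ on $\partial\Gamma$. The unknown $p$ is a
Lagrange multiplier, $\delta_\Gamma$ is the dual of the trace operator, and
$\epsilon$ is any positive number.

Kuchta et al.~\cite{KNVMM} studied \eqref{pde} as a model for problems such as the
exchange of fluid between tissue and blood vessels. In operator
preconditioning~\cite{MW}, a robust solver comes from norms in which the condition
number of the system is bounded uniformly in the parameters. The main theorem of
\cite{KNVMM}, Theorem~3.1 there, states that this is achieved by measuring $u$ and
$v$ in $H^1_0$ and $p$ in $\epsilon H^{-1/2}(\Gamma)\cap H^{-1}(\Gamma)$. It leads
to their $Q$-cap preconditioner. Their Theorem~4.1 moves the weight to the space
for $u$ and leads to the $W$-cap preconditioner.

The original proof rests on Brezzi's theorem~\cite{Brezzi}. To verify the inf-sup
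condition it uses a harmonic extension, identifies the dual of the intersection
space with a weighted sum space, and optimizes over decompositions in that sum. The
later framework of Holter et al.~\cite[Thm.~3.1]{HKM} and the 3D--1D analysis in
\cite{DKMZ} also go through the Brezzi conditions. The shortest alternative we know
is to pass to the Schur complement norm for the multiplier and to use the spectrum
of the resulting preconditioned operator. That spectrum was found for matrices by
Kuznetsov~\cite{Kuznetsov} and Murphy et al.~\cite{MGW}, and in Hilbert spaces by
Bacuta~\cite[Lemma~2.1]{Bacuta}; see also \cite{SZ}. The connection is already made
at the matrix level in \cite[\S3.4]{KNVMM}.

Our proof uses one observation. If we take the squared $H^{-1}$ norms of
\eqref{pde1} and \eqref{pde2} and add them, the squares give the weighted norm of
the solution, up to the constants in the trace theorem, while the mixed terms give
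the constraint \eqref{pde3} tested with $2p$. Young's inequality then yields the
stability estimate. The argument stays in the norms of the statement. It does not
split a space along the kernel of the constraint, describe the dual of the
intersection space, invert a Schur complement or locate a spectrum.

The theorems are those of \cite{KNVMM}, and our contribution is only the shorter
route to them. Expanding a squared residual is a familiar device in a posteriori
error analysis, see e.g.~\cite{AP}. The closest identities we know for saddle point
systems are those of Demkowicz et al.~\cite[Prop.~2.1]{DGK}, who derive them from a
splitting along the kernel and take solvability from the standard theory.
Estimating the whole operator at once is also the aim of the
\texttt{T}-coercivity method~\cite{BC}, and our computation can be read as an
instance of it.

Section~\ref{sec:prelim} fixes the notation and the assumptions. The main theorem
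is proved in \S\ref{sec:Q}, and the theorem behind the $W$-cap preconditioner in
\S\ref{sec:W}.

\section{Preliminaries}\label{sec:prelim}
All spaces are real. The dual of a Hilbert space $Y$ is $Y^*$, and
$\pair{\cdot,\cdot}$ is the duality pairing. On a product of Hilbert spaces the
squared norms of the components are added, and the same rule then holds for the
dual norms. If $J:Y\to Y^*$ is given by $\pair{Jy,z}=(y,z)_Y$, then $J$ is an
isometric isomorphism by the Riesz theorem, and so
\begin{equation}\label{eq:square}
\norm{Jy+\ell}_{Y^*}^2=\norm{y}_Y^2+2\pair{\ell,y}+\norm{\ell}_{Y^*}^2,
\qquad y\in Y,\ \ell\in Y^*.
\end{equation}
The condition number of an isomorphism $\cA$ is
$\kappa(\cA)=\norm{\cA}\,\norm{\cA^{-1}}$.

We work throughout in the setting of \cite[\S2]{KNVMM}. The domain
$\Omega\subset\mathbb{R}^n$ and the submanifold $\Gamma$ of codimension one are
bounded and Lipschitz, and we assume the following standard properties.
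\begin{enumerate}
\item[(i)] For $D=\Omega,\Gamma$, the space $H^1_0(D)$ is a Hilbert space with the
norm $\semi{\cdot}_{1,D}=\norm{\nabla\cdot}_{L^2(D)}$.
\item[(ii)] $H^1_0(\Gamma)$ is continuously and densely embedded in the
Lions--Magenes space $H^{1/2}_{00}(\Gamma)$.
\item[(iii)] The trace $T:H^1_0(\Omega)\to H^{1/2}_{00}(\Gamma)$ is bounded and onto.
\end{enumerate}
They hold, for example, if $\Gamma$ is a polygonal line that cuts a polygon
$\Omega$ into two Lipschitz polygons, cf.~\cite[ch.~1]{Grisvard}. We fix any one of
the equivalent Hilbert norms on $H^{1/2}_{00}(\Gamma)$. The dual spaces
$H^{-1}(D)=H^1_0(D)^*$ and $H^{-1/2}(\Gamma)=H^{1/2}_{00}(\Gamma)^*$ have the dual
norms $\norm{\cdot}_{-1,D}$ and $\norm{\cdot}_{-1/2,\Gamma}$. By (ii),
$H^{-1/2}(\Gamma)$ is continuously embedded in $H^{-1}(\Gamma)$.

Define $\delta_\Gamma$ by $\pair{\delta_\Gamma p,u}=\pair{p,Tu}$. By (iii) and the
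open mapping theorem, the image under $T$ of the unit ball lies between two balls
about the origin, of radii $c$ and $C$ with $0<c\le1\le C$. Taking the supremum of
$p$ over these three sets gives the trace theorem in dual form,
\begin{equation}\label{eq:trace}
c\,\norm{p}_{-1/2,\Gamma}\le\norm{\delta_\Gamma p}_{-1,\Omega}
\le C\,\norm{p}_{-1/2,\Gamma},\qquad p\in H^{-1/2}(\Gamma).
\end{equation}
The parameter $\epsilon$ plays no part in \eqref{eq:trace}.

Finally, let $\pair{A_Uu,\phi}=\int_\Omega\nabla u\cdot\nabla\phi$ and
$\pair{A_Vv,\psi}=\int_\Gamma\nabla v\cdot\nabla\psi$. The weak form of \eqref{pde}
is $\cA(u,v,p)=(f,g,h)$, where
\begin{equation}\label{eq:op}
f=A_Uu+\epsilon\delta_\Gamma p,\qquad g=A_Vv-p,\qquad h=\epsilon Tu-v.
\end{equation}
With $w=(u,v)$ in a space $W$ and $p$ in a space $Q$, chosen below, this is the
symmetric operator
\begin{equation}\label{eq:block}
\cA=\begin{bmatrix}A&B^*\\B&0\end{bmatrix},\qquad
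Aw=(A_Uu,A_Vv),\quad Bw=\epsilon Tu-v,\quad B^*p=(\epsilon\delta_\Gamma p,-p).
\end{equation}
For $x=(u,v,p)$ we write $\norm{x}$ for the norm in $W\times Q$ and $\norm{\cA x}$
for the norm in $W^*\times Q^*$.

\section{$Q$-cap preconditioner}\label{sec:Q}
The first choice of spaces in \cite{KNVMM} is
\begin{equation}\label{eq:Qspaces}
\begin{aligned}
W&=H^1_0(\Omega)\times H^1_0(\Gamma),&
\norm{w}_W^2&=\semi{u}_{1,\Omega}^2+\semi{v}_{1,\Gamma}^2,\\
Q&=\epsilon H^{-1/2}(\Gamma)\cap H^{-1}(\Gamma),\quad&
\norm{p}_Q^2&=\epsilon^2\norm{p}_{-1/2,\Gamma}^2+\norm{p}_{-1,\Gamma}^2.
\end{aligned}
\end{equation}
Thus $Q$ is $H^{-1/2}(\Gamma)$ with an equivalent Hilbert norm that depends on
$\epsilon$.

\begin{theorem}[{cf.~\cite[Thm.~3.1]{KNVMM}}]\label{thm:Q}
Assume {\rm(i)--(iii)} and take $W$, $Q$ from \eqref{eq:Qspaces}. For every
$\epsilon>0$ the operator $\cA:W\times Q\to W^*\times Q^*$ is an isomorphism, with
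\[
\norm{\cA}\le1+C,\qquad\norm{\cA^{-1}}\le2/c^2,
\]
where $c$, $C$ are the constants in \eqref{eq:trace}. In particular, $\kappa(\cA)$
is bounded uniformly in $\epsilon$.
\end{theorem}

\begin{proof}
By \eqref{eq:trace},
$\norm{B^*p}_{W^*}^2=\epsilon^2\norm{\delta_\Gamma p}_{-1,\Omega}^2
+\norm{p}_{-1,\Gamma}^2\le C^2\norm{p}_Q^2$. So $\norm{B}=\norm{B^*}\le C$, and
since $\norm{A}=1$ we have $\norm{\cA}\le1+C$.

Let $x=(u,v,p)\in W\times Q$ and $(f,g,h)=\cA x$. We square the first two equations
in \eqref{eq:op}, using \eqref{eq:square}:
\begin{align*}
\norm{f}_{-1,\Omega}^2&=\semi{u}_{1,\Omega}^2+2\pair{p,\epsilon Tu}
+\epsilon^2\norm{\delta_\Gamma p}_{-1,\Omega}^2,\\
\norm{g}_{-1,\Gamma}^2&=\semi{v}_{1,\Gamma}^2-2\pair{p,v}+\norm{p}_{-1,\Gamma}^2.
\end{align*}
By the third equation the mixed terms add up to $2\pair{p,h}$. Hence
\begin{equation}\label{eq:identity}
\semi{u}_{1,\Omega}^2+\semi{v}_{1,\Gamma}^2
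+\epsilon^2\norm{\delta_\Gamma p}_{-1,\Omega}^2+\norm{p}_{-1,\Gamma}^2
=\norm{f}_{-1,\Omega}^2+\norm{g}_{-1,\Gamma}^2-2\pair{p,h}.
\end{equation}
The left side is at least $c^2\norm{x}^2$, by \eqref{eq:trace}. On the right,
$-2\pair{p,h}\le\frac{c^2}{2}\norm{x}^2+\frac{2}{c^2}\norm{h}_{Q^*}^2$. As $c\le1$,
it follows that $\frac{c^2}{2}\norm{x}^2\le\frac{2}{c^2}\norm{\cA x}^2$, that is,
\[
\norm{x}\le\frac{2}{c^2}\,\norm{\cA x}.
\]

Therefore $\cA$ is injective and has closed range. If $y\in W\times Q$ annihilates
the range, then $\cA y=0$ by symmetry, so $y=0$. Thus $\cA$ is onto.
\end{proof}

The $Q$-cap preconditioner $\mathcal{B}_Q$ is the Riesz map from $W^*\times Q^*$ to
$W\times Q$, with the fractional norm defined through the eigenfunctions of the
Dirichlet Laplacian on $\Gamma$. A Riesz map is an isometry, so
$\kappa(\mathcal{B}_Q\cA)\le2(1+C)/c^2$, where $c$, $C$ belong to that norm.

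\begin{remark}
The lower bound in \eqref{eq:trace} does the work of the inf-sup condition, and no
proof can do without it. Indeed, suppose that $\kappa(\cA)\le K$ for all
$\epsilon$. Since $\norm{\cA}\ge1$, the choice $x=(0,0,p)$ gives
$\norm{p}_Q\le K\norm{B^*p}_{W^*}$. Dividing by $\epsilon$ and letting
$\epsilon\to\infty$ returns that lower bound with $c=1/K$.
\end{remark}

\begin{remark}
The proof applies verbatim to Galerkin subspaces $U_h$, $V_h$, $Q_h$ if the two
$H^{-1}$ norms are replaced by the norms of $U_h^*$ and $V_h^*$, provided that
\eqref{eq:trace} holds on $Q_h$ after this replacement. Whether $c$ and $C$ can be
chosen independently of the mesh is a separate question, which does not involve
$\epsilon$. It is considered in \cite[\S3.4]{KNVMM}, and we do not treat it here.
\end{remark}

\subsection{Relation to the Schur complement norm}
Although it is not needed for Theorem~\ref{thm:Q}, the identity
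\eqref{eq:identity} also contains the sharp constant that is known from spectral
arguments \cite{Kuznetsov,MGW,Bacuta}. It suffices to complete a square instead of
using Young's inequality. Let $\varphi=(1+\sqrt5)/2$.

\begin{proposition}\label{prop:sharp}
In the setting of Theorem~\ref{thm:Q}, let $H^{-1/2}(\Gamma)$ carry the equivalent
norm $\norm{\delta_\Gamma p}_{-1,\Omega}$, so that $\norm{p}_Q=\norm{B^*p}_{W^*}$
is the Schur complement norm. Then $\norm{\cA}=\norm{\cA^{-1}}=\varphi$ for every
$\epsilon>0$.
\end{proposition}

\begin{proof}
Let $x=(w,p)$ and let $r\in Q$ be the Riesz representative of $h=Bw$. Here
$\norm{B}=1$, so $\norm{r}_Q\le\norm{w}_W$. Adding
$2\pair{p,h}+\norm{h}_{Q^*}^2$ to both sides of \eqref{eq:identity} gives
\[
\norm{\cA x}^2=\norm{w}_W^2+\norm{p+r}_Q^2,\qquad\text{while}\qquad
\norm{x}^2=\norm{w}_W^2+\norm{p}_Q^2.
\]
For real $a,b$ we have
$\varphi^2(a^2+b^2)-a^2-(a+b)^2=(a-\varphi b)^2/\varphi\ge0$. Take $a=\norm{w}_W$.
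By the triangle inequality, $b=\norm{p}_Q$ yields $\norm{\cA x}\le\varphi\norm{x}$,
and $b=\norm{p+r}_Q$ yields $\norm{x}\le\varphi\norm{\cA x}$.

To see that both bounds are attained, take $q\ne0$, $w=A^{-1}B^*q$ and $p=tq$. Then
$r=q$ and $\norm{w}_W=\norm{q}_Q$, so
$\norm{\cA x}^2/\norm{x}^2=(1+(1+t)^2)/(1+t^2)$. This equals $\varphi^2$ at
$t=1/\varphi$ and $\varphi^{-2}$ at $t=-\varphi$.
\end{proof}

\section{$W$-cap preconditioner}\label{sec:W}
The second choice of spaces in \cite{KNVMM} is $W=U\times V$ and $Q=V^*$, where
$V=H^1_0(\Gamma)$ and
\begin{equation}\label{eq:Wspaces}
U=\{u\in H^1_0(\Omega):Tu\in V\},\qquad
\norm{u}_U^2=\semi{u}_{1,\Omega}^2+\epsilon^2\semi{Tu}_{1,\Gamma}^2.
\end{equation}
By (ii) and (iii), $T$ is a closed operator from $U\subset H^1_0(\Omega)$ to $V$,
so $U$ is complete. Now $Q^*=V$, and $\epsilon\delta_\Gamma$ in \eqref{eq:op} is
the dual of $B_U=\epsilon T:U\to V$. In these spaces the system can be solved by
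substitution. A matrix version of the elimination appears in \cite[\S4.1]{KNVMM},
where it serves to interpret the preconditioner. It also proves the theorem.

\begin{theorem}[{cf.~\cite[Thm.~4.1]{KNVMM}}]\label{thm:W}
Assume {\rm(i)--(iii)}, and let $W=U\times H^1_0(\Gamma)$ and $Q=H^{-1}(\Gamma)$
with $U$ from \eqref{eq:Wspaces}. For every $\epsilon>0$ the operator
$\cA:W\times Q\to W^*\times Q^*$ is an isomorphism, and $\kappa(\cA)\le6\sqrt2$.
\end{theorem}

\begin{proof}
Each of the six operators acting on an unknown in \eqref{eq:op} has norm at most
one. There are two in each equation and two for each unknown, so $\norm{\cA}\le2$.

Given $(f,g,h)\in U^*\times V^*\times V$, the system \eqref{eq:op} is equivalent to
\[
(A_U+B_U^*A_VB_U)\,u=f+B_U^*(g+A_Vh),\qquad v=B_Uu-h,\qquad p=A_Vv-g.
\]
The operator in parentheses on the left induces the inner product of $U$. By the
Riesz theorem there is exactly one solution, and with each quantity measured in its
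own space,
\[
\norm{u}\le\norm{f}+\norm{g}+\norm{h},\quad
\norm{v}\le\norm{f}+\norm{g}+2\norm{h},\quad
\norm{p}\le\norm{f}+2\norm{g}+2\norm{h}.
\]
The Cauchy--Schwarz inequality gives $\norm{\cA^{-1}}^2\le3+6+9=18$.
\end{proof}

We have not optimized this constant. In the order $(v,p,u)$ the system is block
tridiagonal, and the $W$-cap preconditioner, which is the Riesz map of the present
spaces, is a Schur complement preconditioner of the type for which Sogn and
Zulehner~\cite{SZ} give sharp bounds.

\section{Conclusions}
Under assumptions (i)--(iii), both stability theorems of \cite{KNVMM} follow, for
all $\epsilon>0$ and all right-hand sides, from elementary Hilbert space arguments.
The $Q$-cap norm appears when the two differential equations are squared and added.
The $W$-cap norm appears when $v$ and $p$ are eliminated. In each case the
computation that produces the norm also proves the uniform bound.

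\begin{thebibliography}{99}
\bibitem{AP} I.~Anjam and D.~Pauly, \emph{An elementary method of deriving a
posteriori error equalities and estimates for linear partial differential
equations}, arXiv:1612.01411, 2016.

\bibitem{Bacuta} C.~Bacuta, \emph{A note on stability and optimal approximation
estimates for symmetric saddle point systems}, arXiv:1411.0634, 2014.

\bibitem{BC} M.~Barr\'e and P.~Ciarlet, \emph{The T-coercivity approach for mixed
problems}, C.~R.\ Math., 362 (2024), pp.~1051--1088.

\bibitem{Brezzi} F.~Brezzi, \emph{On the existence, uniqueness and approximation of
saddle-point problems arising from Lagrangian multipliers}, Rev.\ Fran\c{c}aise
Automat.\ Informat.\ Recherche Op\'erationnelle S\'er.\ Rouge, 8 (1974),
pp.~129--151.

\bibitem{DGK} L.~Demkowicz, J.~Gopalakrishnan, and B.~Keith, \emph{The DPG-star
method}, arXiv:1809.03153, 2018.

\bibitem{DKMZ} N.~Dimola, M.~Kuchta, K.-A.~Mardal, and P.~Zunino, \emph{Robust
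preconditioning of mixed-dimensional PDEs on 3d-1d domains coupled with Lagrange
multipliers}, arXiv:2307.08431, 2023.

\bibitem{Grisvard} P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains},
Pitman, Boston, 1985.

\bibitem{HKM} K.~E.~Holter, M.~Kuchta, and K.-A.~Mardal, \emph{Robust
preconditioning of monolithically coupled multiphysics problems},
arXiv:2001.05527, 2020.

\bibitem{KNVMM} M.~Kuchta, M.~Nordaas, J.~C.~G.~Verschaeve, M.~Mortensen, and
K.-A.~Mardal, \emph{Efficient preconditioners for saddle point systems with trace
constraints coupling 2D and 1D domains}, arXiv:1605.07198, 2016.

\bibitem{Kuznetsov} Yu.~A.~Kuznetsov, \emph{Efficient iterative solvers for
elliptic finite element problems on nonmatching grids}, Russian J.\ Numer.\ Anal.\
Math.\ Modelling, 10 (1995), pp.~187--211.

\bibitem{MW} K.-A.~Mardal and R.~Winther, \emph{Preconditioning discretizations of
systems of partial differential equations}, Numer.\ Linear Algebra Appl., 18
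(2011), pp.~1--40.

\bibitem{MGW} M.~F.~Murphy, G.~H.~Golub, and A.~J.~Wathen, \emph{A note on
preconditioning for indefinite linear systems}, SIAM J.\ Sci.\ Comput., 21 (2000),
pp.~1969--1972.

\bibitem{SZ} J.~Sogn and W.~Zulehner, \emph{Schur complement preconditioners for
multiple saddle point problems of block tridiagonal form with application to
optimization problems}, arXiv:1708.09245, 2017.
\end{thebibliography}
\end{document}
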